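# Multivariate Quantile Mapping for AI-Informed Priors: Dimension-Free Error Bounds and Calibrated Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

The output law of an AI system can serve as a prior once it has been rectified against labeled data. The recommended rectifier, quantile mapping, applies only to scalar outcomes. Its multivariate analogue is an optimal transport map, and estimating such a map suffers from the curse of dimensionality. We show that the rectified *law* need not inherit this curse.

For a known, absolutely continuous AI output law, we bound the distance between an unregularized transport rectifier and an oracle prediction-powered estimator. The bound holds in finite samples, needs no smoothness, and has absolute constants. It charges for dependence through the mutual information between the *unordered* AI outputs and the *unordered* labels. If the $\chi^2$-information between an output and its label is at most $K$, where $2\le K\le n$, the rectifier's worst-case error for a bounded mean has order $\sqrt{K/n}$, up to a factor $\sqrt{\log n}$, in every dimension.

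We then prove a Bernstein–von Mises theorem for regular convex risk minimizers, with the rectifier refitted on half-samples and a prior strength growing faster than $n$. For generators satisfying a noise condition, it needs no assumption on the accuracy of the AI. It extends to deterministic predictors after a vanishing randomization, under compactness, density and mild continuity conditions. Without such safeguards, a perfect predictor in the plane can give an error of order at least $1/\log n$.

## 1 Introduction

Generative models can supply large numbers of plausible outcomes in problems where real ones are expensive. These outcomes are often vectors, such as the expression levels of several genes or the fields of a survey record. O'Hagan and Ročková (2025) turn such a model into a prior by centering a Dirichlet process (DP) at its output law. A strong prior of this kind passes the model's errors on to the posterior. Choi and O'Hagan (2026) therefore *rectify* the law with labeled data first.

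Their default rectifier is quantile mapping, which has no tuning parameter and does not depend on the downstream loss. Two questions remain open in their work. First, their theory assumes a rate for the error of the rectified law and verifies it only for moment matching. Second, quantile mapping is restricted to scalar outcomes.

The natural multivariate replacement is optimal transport, but it appears to be too inaccurate. Minimax rates for transport maps deteriorate with the dimension (Hütter and Rigollet, 2021), whereas a strong prior has to be accurate at the scale $n^{-1/2}$. The calibration data also come in pairs, since each AI output predicts one of the labels. This dependence is the source of the variance reduction, and it prevents the use of results for two independent samples.

In this article, we show that the worst-case accuracy of the rectified law is governed by this dependence, whatever the dimension. Under the conditions below, pushing the AI law through the fitted map performs a prediction-powered correction automatically, for many functionals at once.

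We make four contributions, all for a known, absolutely continuous AI output law.

1. We prove an exact exponential identity for the empirical transport map (Theorem 3.1). It yields a finite-sample comparison with prediction-powered inference under arbitrary pairing (Theorem 3.2).
2. We determine the rectifier's worst-case error at each level of $\chi^2$-information, up to $\sqrt{\log n}$ (Theorem 3.3). Both bounds are independent of the dimension.
3. For noisy generators, and for randomized predictors under further regularity, we obtain the influence function and a calibrated posterior (Theorems 3.4 and 3.5).
4. Section 4 gives examples, a condition for semiparametric efficiency, and a counterexample in which the root-$n$ rate fails.

The proofs build on the Dirichlet law for assignment cells (Xu, 2026) and on a second-moment formula for broken samples (Bai and Hsing, 2005; Jiao et al., 2025).

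## 2 Preliminaries: Rectified AI Priors

We observe i.i.d. data $\mathcal D_n=\{(X_i,Y_i)\}_{i\le n}$ with $Y_i\in\mathbb R^d$ and $n\ge2$. The object of inference is the law $\nu$ of $Y$. Covariates that enter the estimand are included among the coordinates of $Y$. We write $Pf=\int f\,dP$ and $\nu_n=n^{-1}\sum_i\delta_{Y_i}$.

Given $X$, the AI system returns $S\sim P_{\rm AI}(\cdot\mid X)$ in $\mathbb R^d$, conditionally independently of $Y$. This conditional law may be degenerate. **Throughout, the marginal law $\mu$ of $S$ is known and absolutely continuous.** Knowledge of $\mu$ is the usual idealization of abundant unlabeled data. By McCann (1995), there is a $\mu$-a.e. unique gradient of a convex function $T_0$ with $T_{0\#}\mu=\nu$. It is the population version of quantile mapping.

For a fixed function $h$, prediction-powered inference (PPI; Angelopoulos et al., 2023a) estimates $\nu f$ without bias by
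$$
{\rm PPI}_n(f,h)=\mu h+\frac1n\sum_{i=1}^n\{f(Y_i)-h(S_i)\}.
$$
The choice $h=f\circ T_0$ is an oracle, because $T_0$ is unknown.

We use two measures of dependence. Suppose that a pair $(S,W)$ has a square-integrable density with respect to the product of its marginals. Its conditional expectation operator then has singular values $1=\rho_0\ge\rho_1\ge\cdots$, and we set
$$
\chi^2(S,W)=\sum_{k\ge1}\rho_k^2,\qquad \kappa(S,W)=\prod_{k\ge1}(1-\rho_k^2)^{-1}.
$$
Both are infinite if there is no such density. The first is the $\chi^2$-information. The second is finite exactly when the first is finite and the maximal correlation $\rho_1$ is less than one.

## 3 The Transport-Rectified Base Measure

To rectify a synthetic outcome $s$, match $S_1,\dots,S_{n-1},s$ to $Y_1,\dots,Y_n$ at minimal total squared distance, and return the partner of $s$. Explicitly, let $\psi_j$ be the minimal cost of matching $S_1,\dots,S_{n-1}$ to the labels other than $Y_j$. Define
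$$
\hat T(s)=Y_{j(s)},\qquad j(s)\in\arg\min_j\{\|s-Y_j\|^2+\psi_j\},\qquad \hat P=\hat T_\#\mu .
$$
Outside finitely many hyperplanes, $\hat T$ is uniquely defined and is the gradient of a convex function. This is the candidate-augmented assignment of Ndiaye (2025), and all the $\psi_j$ can be computed in $O(n^3)$ operations.

When $d=1$, we have $\hat T(s)=Y_{(1+\#\{i<n:S_i\le s\})}$ almost everywhere. This is ordinary quantile mapping, up to the convention for ranks.

### 3.1 Theory

The proofs are given in Appendix A. We begin with labels that are held fixed.

**Theorem 3.1.** *Fix labels $y_1,\dots,y_n$, and let $S_1,\dots,S_n$ be i.i.d. from $\mu$. For all bounded measurable $f$ and $h$,*
$$
E\exp\Big[\sum_{i=1}^n\{f(y_i)-h(S_i)\}-n\log\mu\big(e^{f\circ\hat T-h}\big)\Big]=1 .
$$

For a nonrandom map $T$ and $y_i=T(S_i)$, the corresponding identity is the starting point of Bernstein's inequality. Theorem 3.1 says that it remains exact when the map is fitted to the sample.

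We now restore the pairing. Let $\mathcal I_n$ be the Shannon mutual information between the multisets $\{S_1,\dots,S_{n-1}\}$ and $\{Y_1,\dots,Y_n\}$. The information between the ordered samples grows linearly in $n$, but $\mathcal I_n$ can remain bounded.

**Theorem 3.2.** *Let $f,h:\mathbb R^d\to[0,1]$ be measurable, and put $\delta_n^2=E\,\mu\{(f\circ\hat T-h)^2\}$. For every joint law of $(S,Y)$,*
$$
E\big|\hat Pf-{\rm PPI}_n(f,h)\big|\le 2\delta_n\sqrt{\frac{1+\mathcal I_n}{n}}+\frac{2+\mathcal I_n}{n}.
$$
*Moreover, $\mathcal I_n\le\min\{\log\kappa(S,Y),\ \chi^2(S,Y)\log(en)\}$.*

The error $\delta_n$ of the map is multiplied by $n^{-1/2}$. When $\mathcal I_n$ is bounded, consistency of the map at any rate therefore suffices for first-order agreement with oracle PPI.

The next result shows that the cost of dependence is real. Let $\mathcal E(n,K,d)$ be the supremum of $E|\hat Pf-\nu f|$ over measurable $f:\mathbb R^d\to[0,1]$ and over joint laws with $\mu$ absolutely continuous and $\chi^2(S,Y)\le K$.

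**Theorem 3.3.** *There are absolute constants $c>0$ and $n_0$ such that, for all $d\ge1$, $n\ge n_0$ and $2\le K\le n$,*
$$
c\sqrt{\frac Kn}\le \mathcal E(n,K,d)\le 5\sqrt{\frac{K\log(en)}n}.
$$

The lower bound concerns this rectifier, not all estimators. It comes from bias, and it already occurs for scalar quantile mapping.

For the asymptotic results, the joint law is fixed. We consider two regimes.

**Assumption 1.** One of the following holds.

(a) *Noisy generator.* We have $\kappa(S,X)<\infty$. Every $f\in L^2(\nu)$ is called admissible.

(b) *Randomized predictor.* The law $\mu$ is supported on a compact convex set, on which its density is bounded above and away from zero. The law $\nu$ has compact support. The support of $\mu$ is partitioned into $K_n=n^{o(1)}$ nonrandom cells whose maximal diameter tends to zero. Before $\hat T$ is fitted, each $S_i$ is replaced by an independent draw $S_i'$ from $\mu$ conditioned on the cell containing $S_i$. A function $f$ on the support of $\nu$ is called admissible if it is bounded and, for some $\beta>0$,
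$$
\int\sup_{\|y'-y\|<r}|f(y')-f(y)|^2\,\nu(dy)=O(r^\beta)\qquad(r\to0).
$$

Condition (a) involves only the AI system and its inputs. Condition (b) allows arbitrary dependence between $S$ and $Y$. Neither requires the AI to be accurate.

**Theorem 3.4.** *Under Assumption 1, every admissible $f$ satisfies*
$$
\sqrt n\,E\Big|\hat Pf-\nu f-\frac1n\sum_{i=1}^n\{f(Y_i)-f(T_0(S_i))\}\Big|\longrightarrow0 .
$$

Applied to a score, this identifies the discrepancy that drives the centering bias in Choi and O'Hagan (2026, Theorem 3.2). At the scale $n^{-1/2}$, the discrepancy is asymptotically Gaussian with mean zero. A posterior can account for it by refitting.

Let $n$ be even, and fix $\lambda\in[0,1]$. Average over the randomness of the AI, and over the replacements in regime (b), to obtain
$$
\bar P=E(\hat P\mid\mathcal D_n),\qquad G_n=(1-\lambda)\nu_n+\lambda\bar P .
$$
One posterior draw $P^*$ is generated as follows.

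1. Select a uniformly random, randomly ordered half $A$ of the observations.
2. Compute $G_A$, the version of $G_n$ based on $A$.
3. Update the prior ${\rm DP}(\alpha_n,G_A)$ with the remaining labels, and draw $P^*$ from the result.

This is the repeated splitting strategy of Choi and O'Hagan. We take $\alpha_n/n\to\infty$, so that the amount of borrowing is set by $\lambda$. Write $\theta(P)$ for a measurable minimizer of $P\ell_\theta$ over $\theta\in\mathbb R^p$, defined arbitrarily if none exists.

**Assumption 2.** The loss is finite and convex in $\theta$. There are $\theta_0$, a score $g\in L^2(\nu)^p$ and a positive definite $J$ such that, as $u\to0$,
$$
\nu\{(\ell_{\theta_0+u}-\ell_{\theta_0}-u^\top g)^2\}=o(\|u\|^2),\qquad
\nu(\ell_{\theta_0+u}-\ell_{\theta_0})=\tfrac12u^\top Ju+o(\|u\|^2).
$$
In regime (b), we also require that the coordinates of $g$ be admissible, that $|\ell_{\theta_0+u}-\ell_{\theta_0}|\le C\|u\|$ on the support of $\nu$ for small $u$, and that the first remainder be $O(\|u\|^{2+\beta})$ for some $\beta>0$.

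**Theorem 3.5.** *Suppose that Assumptions 1 and 2 hold and that $\alpha_n/n\to\infty$. Put $\hat\theta=\theta(G_n)$ and*
$$
b(x)=E\{g(T_0(S))\mid X=x\},\qquad \Sigma_\lambda=J^{-1}\,{\rm Var}\{g(Y)-\lambda b(X)\}\,J^{-1}.
$$
*Then $\sqrt n(\hat\theta-\theta_0)\Rightarrow N(0,\Sigma_\lambda)$. The conditional law of $\sqrt n\{\theta(P^*)-\hat\theta\}$ given $\mathcal D_n$ converges weakly, in probability, to the same limit. Hence equal-tailed credible intervals for $v^\top\theta_0$ have asymptotically nominal coverage whenever $v^\top\Sigma_\lambda v>0$.*

The draws $P^*$ do not depend on the loss. One set of draws thus serves every loss that satisfies Assumption 2.

## 4 A Taxonomy of AI Systems

**Example 4.1 (Gaussian generators).** Let $S=a(X)+\sigma\varepsilon$, where $a$ is bounded, $\sigma>0$ and $\varepsilon$ is standard normal. If $X'$ is an independent copy of $X$, Jensen's inequality gives
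$$
1+\chi^2(S,X)\le E\int\frac{p(s\mid X)^2}{p(s\mid X')}\,ds=E\,e^{\|a(X)-a(X')\|^2/\sigma^2}<\infty .
$$
If $\rho_1$ were one, a nonconstant function of $X$ would equal a function of $S$ almost surely. The positive density excludes this, so Assumption 1(a) holds. Any bounded predictor can be put in this form by adding noise. Including bounded covariates in both $a(X)$ and $Y$ covers regression coefficients.

**Example 4.2 (Monotone miscalibration).** Suppose that $T(S)$ has the same conditional law as $Y$ given $X$, for some unknown gradient $T$ of a convex function. Increasing distortions of the individual coordinates are one example. Affine maps with a positive definite matrix are another. Uniqueness gives $T=T_0$, so $b(X)=E\{g(Y)\mid X\}$ and
$$
\Sigma_1=J^{-1}E[{\rm Var}\{g(Y)\mid X\}]J^{-1}.
$$
This is the semiparametric efficiency bound when the covariate law is known (Robins et al., 1994; Ji et al., 2025). Under the assumptions of Theorem 3.5, the posterior with $\lambda=1$ is then efficient. It remains calibrated when no such $T$ exists.

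**Example 4.3 (Deterministic predictors).** If $S=a(X)$ satisfies the density condition in Assumption 1(b), that regime applies to every bounded outcome. Hölder functions are admissible. So is $1\{v^\top y\le t\}$, provided that $v^\top Y$ has a bounded density near $t$.

Absolute continuity of $\mu$ alone is not enough, even for a smooth functional and an ideal predictor.

**Proposition 4.4.** *There are compactly supported laws on $\mathbb R^2$, with $\mu$ absolutely continuous and $Y=T_0(S)$, and a constant $c>0$, with the following property. For $f(y)=\|y\|^2$ and every $n\ge2$, the rectifier without randomization satisfies*
$$
\Pr\{\nu f-\hat Pf\ge c/\log n\}\ge1/2 .
$$

**Practical guidelines.** When the system is stochastic, calibrate on sampled outputs and average the rectified laws over repeated queries. For a deterministic system, add noise or use the replacements of Assumption 1(b). The latter leave the oracle map unchanged. The weight $\lambda$ plays the role of power tuning in PPI++ (Angelopoulos et al., 2023b), and $\lambda=0$ recovers the labeled-only covariance.

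## 5 Related Work

The framework is that of O'Hagan and Ročková (2025) and Choi and O'Hagan (2026). The latter establish the posterior's shape conditionally on a fitted rectifier, and express its center through the score discrepancy. We derive the law of that discrepancy for quantile mapping, which is what a coverage statement requires.

Recalibrated PPI attains efficiency by learning a correction for a specified score (Ji et al., 2025). Van der Laan and van der Laan (2026) study post-hoc calibration of prediction scores. Fan et al. (2026) fit a reusable conditional distribution, and either impose a no-bias condition on it or add a debiasing step. We do not improve on the efficiency bound. Our results show that an unregularized, loss-independent pushforward of the AI law can have negligible bias without a debiasing step or smoothness assumptions.

Transport-based bias correction is used in climate science (Robin et al., 2019). Rates for the map itself are studied by Hütter and Rigollet (2021) and Manole et al. (2024). In causal inference, Xu, Wang and Nguyen (2026) obtain a central limit theorem for a transport-based estimator under an asymptotic linearity condition on the fitted map.

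The closest mathematical work is that of Ndiaye (2025) and Xu (2026). Ndiaye introduces the augmented assignment for conformal prediction. Xu proves the bijection behind the Dirichlet law of its cells, and uses it to study matching costs. Related bijections appear in the theory of matching fields (Loho and Smith, 2020). The Dirichlet law concerns sources that are i.i.d. given the targets. Theorem 3.3 and Proposition 4.4 show that pairing can change even the rate.

To handle pairing we use the broken-sample formula of Bai and Hsing (2005), in the generality of Jiao et al. (2025). Converting an exponential inequality into a mutual-information bound follows Russo and Zou (2016). Calibration by half-sampling is classical; see Wu (1990).

## 6 Conclusion

Quantile mapping extends to vector outcomes with a worst-case error that depends on the information shared by outputs and labels. Up to a logarithmic factor, it does not depend on the dimension. In the two regimes of Assumption 1, the rectified law agrees to first order with oracle PPI. Refitting it on half-samples gives calibrated inference for regular convex risk minimizers.

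**Limitations and future work.** A factor $\sqrt{\log n}$ separates the bounds in Theorem 3.3, and the $\chi^2$-information of a particular system may itself grow quickly with $d$. Coverage is asymptotic for each fixed law. We treat $\mu$ as known and the average $\bar P$ as exactly computable. We do not analyze refitting on bootstrap samples, whose repeated points fall outside the Dirichlet law. This article contains no experiments.

## Appendix A: Proofs

We write $E$ for expectation under the paired law. We write $E_\otimes$ for expectation when the two samples are independent with the same marginals.

The first lemma is the Dirichlet law of Xu (2026). We include a proof, which also covers repeated labels.

**Lemma A.1.** *Fix $y_1,\dots,y_n$, and let $S_1,\dots,S_{n-1}$ be i.i.d. from an absolutely continuous law $\mu'$. Then $\hat T_\#\mu'$ has the law of $\sum_jD_j\delta_{y_j}$, where $D\sim{\rm Dirichlet}(1,\dots,1)$.*

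*Proof.* Suppose first that the labels are distinct. Take $n-1+r$ i.i.d. sources, and put $c_{ij}=\|S_i-y_j\|^2$. Almost surely, no simple cycle of the bipartite row–column graph has zero alternating cost, because that cost is a nonconstant affine function of each source on the cycle.

For a set $I$ of $n-1$ rows, define $\psi$ from these rows as in Section 3. For every row $i$, put $B_i=\arg\min_j(c_{ij}+\psi_j)$.

Consider the transportation problem with supply $n$ at each row of $I$ and demand $n-1$ at each column. Choose optimal dual variables $u_i-q_j\le c_{ij}$. Any $t\ge1$ rows ship to at least $t+1$ columns, along tight edges. By Hall's theorem, for each $j$ there is a tight matching of $I$ onto the columns other than $j$. Hence $\psi_j=\sum_iu_i-\sum_{l\ne j}q_l$, so $\psi-q$ is constant. It follows that any $t\ge1$ rows of $I$ satisfy $|\bigcup B_i|\ge t+1$.

Let $H$ be a nonempty proper set of columns. Applying the last property to $H$ and to its complement gives
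$$
\#\{i\in I:B_i\subset H\}\le|H|-1,\qquad \#\{i\in I:B_i\cap H\ne\emptyset\}\ge|H|. \tag{A.1}
$$
Thus the tight edges of $I$ connect all the columns. A row outside $I$ with two minimizers would close a cycle of zero alternating cost. Therefore $|B_i|=1$ exactly when $i\notin I$. In particular, $\psi$ modulo constants determines $I$.

Let $k_j(I)$ count the rows outside $I$ with $B_i=\{j\}$. Suppose that $I\ne I'$ have the same count vector $k$. Then $H=\arg\min_j(\psi_j'-\psi_j)$ is a proper set, and $B_i\cap H\neq\emptyset$ implies $B_i'\subset H$. By (A.1),
$$
\sum_{j\in H}k_j+|H|\le\sum_{j\in H}k_j+|H|-1,
$$
which is impossible. So $I\mapsto k(I)$ is injective. There are $\binom{n-1+r}{r}$ sets $I$, and equally many nonnegative integer vectors with sum $r$. The map is therefore a bijection.

By exchangeability, $k(\{1,\dots,n-1\})$ is uniform on these vectors. Given the first $n-1$ sources, it is multinomial with the cell masses $w_j$ as probabilities. Hence
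$$
E\prod_jw_j^{k_j}=\frac{(n-1)!\prod_jk_j!}{(n-1+r)!}.
$$
These are the Dirichlet moments.

For repeated labels, approximate by distinct ones. The $\psi_j$ are continuous in the labels, so the maps converge almost everywhere. Their pushforwards converge weakly, and the identity in law passes to the limit. ∎

In particular,
$$
E_\otimes\hat Pf=\nu f,\qquad E_\otimes\{(\hat P-\nu_n)f\}^2\le\frac{\nu f^2}{n+1}. \tag{A.2}
$$

**Lemma A.2.** *Let $(S,W)$ have a square-integrable density $p$ with respect to the product of its marginals. Put $L_m=\frac1{m!}\sum_\pi\prod_{i\le m}p(S_{\pi(i)},W_i)$, where the sum is over permutations. Then*
$$
E_\otimes L_m^2\le\min\{\kappa(S,W),\ (em)^{\chi^2(S,W)}\}.
$$

*Proof.* By Jiao et al. (2025, Theorem 1, with equal sample sizes), $E_\otimes L_m^2$ is the coefficient of $z^m$ in
$$
\frac1{1-z}\prod_{k\ge1}\frac1{1-z\rho_k^2}=\exp\Big\{\sum_{l\ge1}\frac{z^l}l\Big(1+\sum_{k\ge1}\rho_k^{2l}\Big)\Big\}.
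$$
From the left side, this coefficient is a partial sum of a nonnegative series with total $\kappa$. From the right side, it is at most the corresponding coefficient of $(1-z)^{-1-\chi^2}$. That coefficient is $\prod_{i\le m}(1+\chi^2/i)\le(em)^{\chi^2}$. ∎

Take $W=Y$. If a statistic $F$ of $S_1,\dots,S_{n-1}$ and the labels is symmetric in these sources, then
$$
E|F|=E_\otimes(L_{n-1}|F|)\le\{\kappa(S,Y)\,E_\otimes F^2\}^{1/2}. \tag{A.3}
$$

**Proof of Theorem 3.1.** Let $c=\mu(e^{-h})$ and $d\mu'=c^{-1}e^{-h}d\mu$. Then
$$
\mu(e^{f\circ\hat T-h})=c\,(\hat T_\#\mu')(e^f).
$$
The construction of $\hat T$ does not use $\mu$. We may therefore change the law of the sources to $\mu'$ and apply Lemma A.1. With $a_j=e^{f(y_j)}$, the expectation in the theorem becomes
$$
\Big(\prod_ja_j\Big)\,E\Big(\sum_ja_jD_j\Big)^{-n}.
$$
Now write $\prod_ja_j^{-1}=\int_{\mathbb R_+^n}e^{-\sum_j a_jx_j}dx$. Substituting $x=tD$, with $D$ in the simplex, and integrating over $t$ gives $\prod_ja_j^{-1}=E(\sum_ja_jD_j)^{-n}$. ∎

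**Proof of Theorem 3.2.** We may assume that $\mathcal I_n<\infty$. Put $\Delta=f\circ\hat T-h$ and
$$
R=\hat Pf-{\rm PPI}_n(f,h)=\mu\Delta-\frac1n\sum_i\{f(Y_i)-h(S_i)\}.
$$
Obtain $R'$ from $R$ by replacing $S_n$ with an independent draw from $\mu$. Then $|R-R'|\le1/n$.

For $|t|\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\log\mu(e^{t\Delta})\le t\mu\Delta+t^2\mu(\Delta^2)$. Apply Theorem 3.1 to $(tf,th)$ and to $(-tf,-th)$, conditionally on the labels. This gives
$$
E_\otimes\exp\{nt|R'|-nt^2\mu(\Delta^2)\}\le2,\qquad 0<t\le1 .
$$
The exponent is a bounded function of the two multisets and the independent draw. The Kullback–Leibler divergence between their paired and independent laws is $\mathcal I_n$. The Donsker–Varadhan inequality therefore yields
$$
E|R'|\le t\delta_n^2+\frac{x}{t},\qquad x=\frac{1+\mathcal I_n}n .
$$
Take $t=\sqrt x/\delta_n$ if $\delta_n^2\ge x$, and $t=1$ otherwise. In both cases $E|R'|\le2\delta_n\sqrt x+x$, which proves the first claim.

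Finally, data processing and Jensen's inequality give $\mathcal I_n\le E\log L_{n-1}\le\log E_\otimes L_{n-1}^2$. Lemma A.2 completes the proof. ∎

**Proof of Theorem 3.3.** *Upper bound.* Take $h=1/2$ in Theorem 3.2, so that $\delta_n\le1/2$. Since $E|\nu_nf-\nu f|\le1/(2\sqrt n)$ and the total error is at most one,
$$
E|\hat Pf-\nu f|\le3\sqrt{(2+\mathcal I_n)/n}. \tag{A.4}
$$
Now use $2+\mathcal I_n\le2K\log(en)$.

*Lower bound.* It suffices to treat $d=1$. Appending independent uniform coordinates to $S$ and zeros to $Y$ changes neither the assignment nor $\chi^2$.

*Step 1: an exact formula for the bias.* Let both marginals be uniform on $[0,1]$, and let $f$ be Lipschitz. Write $F_u$ for the distribution function of $Y$ given $S=u$. Let $V_1<\dots<V_{n-1}$ be the first $n-1$ labels in increasing order, with $V_0=0$ and $V_n=1$. If $j=\#\{i<n:S_i\le u\}$, then $\hat T(u)$ is the median of $V_j,Y_n,V_{j+1}$.

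The value $\hat T(S_n)$ is the partner of $S_n$ in the sorted matching of all $n$ pairs. Exchangeability thus gives $Ef(\hat T(S_n))=\nu f$. In $E\hat Pf$, the query is instead independent of $Y_n$. So, given that the query equals $u$, the two expectations differ only in whether $Y_n$ has law $F_u$ or is uniform. Integration by parts in $Y_n$ gives
$$
B:=E\hat Pf-\nu f=\iint f'(z)\{F_u(z)-z\}\,q(u,z)\,du\,dz, \tag{A.5}
$$
where
$$
q(u,z)=\Pr\Big\{\sum_{i<n}\xi_i=0\Big\},\qquad \xi_i=1\{S_i\le u\}-1\{Y_i\le z\}.
$$

*Step 2: the joint law.* Divide $[0,1]$ into $k\ge2$ equal blocks, and put $m=n/k$. All error terms below are uniform in $k$ as $m\to\infty$. Let $\tau(z)=kz-\lfloor kz\rfloor$ and $M=\{z:4/9\le\tau(z)\le5/9\}$. Let $\omega$ be the largest multiple of $18\pi k$ not exceeding $k\sqrt m/4$. Define
$$
a(z)=\sin(\omega z)1_M(z),\qquad f(z)=\tfrac12\{1-\cos(\omega z)\}1_M(z),
$$
$$
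e(z)=1\{\tau(z)<1/3\}-1\{\tau(z)>2/3\}.
$$
Then $a$ is $\omega$-Lipschitz, $f'=\omega a/2$, $\int a^2=1/18$ and $\int|a|\le1/9$.

Give $(S,Y)$ the density $k\{1+a(u)e(z)\}$ when $u$ and $z$ lie in the same block, and zero otherwise. Both $a$ and $e$ integrate to zero on each block. Hence the marginals are uniform, and $1+\chi^2=28k/27$. For $z\in M$ and $u$ in the same block,
$$
F_u(z)=\tau(z)+a(u)/3. \tag{A.6}
$$

*Step 3: the kernel $q$.* Fix $z\in M$. If $u$ lies outside its block, then $\xi_i$ has constant sign and $q(u,z)=(1-|u-z|)^{n-1}$. These $u$ contribute at most $2e^{-4m/9}$ to $n\int q\,du$.

Inside the block, write $u=z+t\sqrt m/n$, so that $|t|\le\sqrt m$. Here $\Pr(\xi_i\ne0)\le1/k\le1/2$. The sum of the $\xi_i$ has mean $(1-1/n)t\sqrt m$ and variance at most $m$. Bernstein's inequality gives $q\le e^{-c't^2}$ for an absolute constant $c'>0$.

Let $s^2$ be the value of $k\Pr(\xi_i\ne0)$ at $u=z$. Considering $S$ in the first third of the block and $Y$ in the last shows that $1/9\le s^2\le1$. Moving $u$ changes $\Pr(\xi_i\neq0)$ by at most $|u-z|$. So, for $|t|\le m^{1/8}$, the variance of the sum is $m\{s^2+O(m^{-3/8})\}$.

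Since $\Pr(\xi_i=0)\ge1/2$, the generating polynomial of $\xi_i+1$ has real roots. Thus $\xi_i+1$ is distributed as a sum of two independent Bernoulli variables. Any sum $N$ of independent Bernoulli variables with variance $v^2>0$ satisfies
$$
\sup_j\big|v\Pr(N=j)-\phi\{(j-EN)/v\}\big|\le C/v,
$$
where $\phi$ is the standard normal density and $C$ is absolute (see Pitman, 1997). Consequently,
$$
\sqrt m\,q(u,z)=s^{-1}\phi(t/s)+O(m^{-3/8}),\qquad |t|\le m^{1/8}.
$$
Since $n\,du=\sqrt m\,dt$, this and the Bernstein bound give, uniformly in $z\in M$,
$$
n\int_{\rm block}q\,du=1+o(1),\qquad n\int_{\rm block}|t|\,q\,du\le1+o(1). \tag{A.7}
$$

*Step 4: conclusion.* We have $|a(u)-a(z)|\le\omega|t|\sqrt m/n\le|t|/4$. Substituting (A.6) and (A.7) into (A.5) gives
$$
\frac{2nB}{\omega}\ge\frac13\int a^2-\frac1{12}\int|a|+\int a(z)\{\tau(z)-z\}\,dz-o(1).
$$
By integration by parts, the last integral is $O(k/\omega)=o(1)$. The right side is therefore at least $1/108-o(1)$. Since $\omega/n\sim1/(4\sqrt m)$, there are absolute constants $c_1>0$ and $m_0\ge2$ such that $B\ge c_1\sqrt{k/n}$ whenever $m\ge m_0$.

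For $n\ge2m_0$, choose $k=\max\{2,\lfloor K/m_0\rfloor\}$. Then $m\ge m_0$, $\chi^2\le K$ and $k\ge K/(2m_0)$. This proves the lower bound. ∎

**Proof of Theorem 3.4.** Since $\mu(f\circ T_0)=\nu f$, the remainder in the theorem is
$$
R_n(f)=\hat Pf-{\rm PPI}_n(f,f\circ T_0).
$$
Let $T_P$ denote the convex gradient that transports $\mu$ to $P$. By uniqueness, $\hat T=T_{\hat P}$ almost everywhere.

*Regime (a).* The conditional expectation operator of $(S,Y)$ is that of $(S,X)$ composed with a contraction. Its singular values are therefore no larger, and $\kappa(S,Y)\le\kappa:=\kappa(S,X)$.

We first recall that $P_k\Rightarrow\nu$ implies $T_{P_k}\to T_0$ in $\mu$-probability. The couplings $({\rm id},T_{P_k})_\#\mu$ are tight. Every weak limit has cyclically monotone support, and so equals $({\rm id},T_0)_\#\mu$ (McCann, 1995). For each continuous map $T$, it follows that
$$
\mu(1\wedge\|T_{P_k}-T\|)\to\mu(1\wedge\|T_0-T\|).
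$$
By Lusin's theorem, the right side can be made arbitrarily small, which gives the assertion.

Under the independent law, (A.2) shows that $\hat P\Rightarrow\nu$ in probability. Hence $\hat T(S)\to T_0(S)$ in probability for a fresh $S\sim\mu$. By (A.2), both variables have law $\nu$.

Let $f$ take values in $[0,1]$, and put $\Delta=f\circ\hat T-f\circ T_0$. Approximating $f$ in $L^2(\nu)$ by bounded continuous functions gives $E_\otimes\mu(\Delta^2)\to0$. As $\mu(\Delta^2)\le1$, (A.3) gives $E\mu(\Delta^2)\to0$. Theorem 3.2, with $\mathcal I_n\le\log\kappa$, now yields $\sqrt nE|R_n(f)|\to0$. By rescaling, this holds for every bounded $f$.

For any $r\in L^2(\nu)$, (A.2) and (A.3) give
$$
\sqrt n\,E|(\hat P-\nu_n)r|\le\sqrt\kappa\,\|r\|_{L^2(\nu)}. \tag{A.8}
$$
Thus $\sqrt nE|R_n(r)|\le(1+\sqrt\kappa)\|r\|_{L^2(\nu)}$. Truncation extends the result to all of $L^2(\nu)$.

*Regime (b).* The pairs $(S_i',Y_i)$ are i.i.d., and $S_i'\sim\mu$. Summing over the cells $H$ of positive mass,
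$$
1+\chi^2(S',Y)=\sum_H\frac{E\{\Pr(S\in H\mid Y)^2\}}{\mu(H)}\le K_n .
$$
Hence $\mathcal I_n\le n^{o(1)}$ for these pairs.

Cover the support of $\nu$ by $O(r^{-d})$ disjoint cubes of side $r$, and apply (A.4) to their indicators. This bounds the Wasserstein distance:
$$
EW_1(\hat P,\nu)\le C\{r+r^{-d}n^{-1/2+o(1)}\}.
$$
Taking $r$ to be a small negative power of $n$ shows that $EW_1(\hat P,\nu)$ decays polynomially.

We now use the stability theorem of Delalande and Mérigot (2023). For a source density bounded above and away from zero on a compact convex set, and for targets supported in a fixed compact set, it states that
$$
\|T_P-T_{P'}\|_{L^2(\mu)}\le C\,W_1(P,P')^{1/6}.
$$
So $E\|\hat T-T_0\|^2_{L^2(\mu)}$ also decays polynomially. For an admissible $f$ rescaled to $[0,1]$, and $h=f\circ T_0$, Markov's inequality gives
$$
\delta_n^2\le Cr^\beta+r^{-2}E\|\hat T-T_0\|^2_{L^2(\mu)}
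$$
for small $r$. Hence $\delta_n$ decays polynomially. Theorem 3.2 proves the expansion with $S_i'$ in place of $S_i$.

Finally, $S$ and $S'$ have the same law, and $\|S-S'\|\to0$. Approximating $h$ in $L^2(\mu)$ by continuous functions gives $E\{h(S)-h(S')\}^2\to0$. The differences $h(S_i)-h(S_i')$ are i.i.d. and centered, so their average is $o(n^{-1/2})$ in $L^2$. ∎

**Proof of Theorem 3.5.** Stochastic orders refer to the joint law of the data and the posterior draw. Put $m=n/2$. Assumption 2 implies that $\nu g=0$. Define
$$
\varphi_i=g(Y_i)-\lambda b(X_i),\qquad r_{n,u}=\sqrt n(\ell_{\theta_0+u/\sqrt n}-\ell_{\theta_0})-u^\top g .
$$

*Step 1: the base measures.* Take conditional expectations given $\mathcal D_n$ in Theorem 3.4. Since $A$ indexes an i.i.d. sample of size $m$, we obtain both
$$
G_ng=\frac1n\sum_{i=1}^n\varphi_i+o_p(n^{-1/2}),\qquad G_Ag=\frac1m\sum_{i\in A}\varphi_i+o_p(n^{-1/2}). \tag{A.9}
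$$

Fix $u$, and write $r_n=r_{n,u}$, so that $\nu r_n^2\to0$. We claim that $\sqrt nE|(\hat P-\nu_n)r_n|\to0$. In regime (a), this follows from (A.8).

In regime (b), rescale so that $|r_n|\le1/2$, and apply Theorem 3.2 with $f=1/2+r_n$ and $h=1/2$. By (A.4) and Assumption 2,
$$
\delta_n^2=E\hat Pr_n^2\le O(n^{-\beta/2})+n^{-1/2+o(1)},
$$
which proves the claim.

The same argument applies at sample size $m$. Also, $\sqrt n(\nu_n-\nu)r_n\to0$ in $L^2$. Therefore
$$
(G_n-\nu)r_n=o_p(n^{-1/2}),\qquad (G_A-\nu)r_n=o_p(n^{-1/2}). \tag{A.10}
$$

*Step 2: the Dirichlet update.* Let $f$ be a coordinate of $g$, or let $f=r_n$. Given the data and $A$, the mean measure of $P^*$ is
$$
\tilde G=\frac{\alpha_nG_A+m\nu_{A^c}}{\alpha_n+m},
$$
where $\nu_{A^c}$ is the empirical law of the remaining labels. The conditional variance of $P^*f$ is at most $\tilde Gf^2/\alpha_n$.

We check that $\tilde Gf^2=O_p(1)$. In regime (b), $f$ is uniformly bounded. In regime (a), form $L_{n-1}$ as in Lemma A.2 with $W=X$, and let $\Lambda^2$ be the integral of $L_{n-1}^2$ over i.i.d. sources from $\mu$. Then $E\Lambda^2\le\kappa$. Conditional Cauchy–Schwarz and Lemma A.1 give
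$$
\bar Pf^2\le\Lambda\Big[E_D\Big\{\sum_jD_jf(Y_j)^2\Big\}^2\Big]^{1/2}\le\sqrt2\,\Lambda\,\nu_nf^2=O_p(1).
$$
The same bound holds on $A$, so $\tilde Gf^2=O_p(1)$.

Both $G_Af$ and $\nu_{A^c}f$ equal $\nu f+O_p(n^{-1/2})$. Since $\alpha_n/n\to\infty$, we conclude that
$$
P^*f=G_Af+o_p(n^{-1/2}). \tag{A.11}
$$

*Step 3: minimization.* Let $Q_n$ be either $G_n$ or $P^*$. By (A.10), (A.11) and Assumption 2, for every fixed $u$,
$$
nQ_n(\ell_{\theta_0+u/\sqrt n}-\ell_{\theta_0})=u^\top\sqrt n\,Q_ng+\tfrac12u^\top Ju+o_p(1).
$$
The left side is convex in $u$ because $Q_n$ is a probability measure. By the basic corollary of Hjort and Pollard (1993), if a convex random function has such a pointwise expansion with a tight linear coefficient, its minimizer is within $o_p(1)$ of that of the quadratic. Hence $\theta(Q_n)-\theta_0=-J^{-1}Q_ng+o_p(n^{-1/2})$. By (A.9) and (A.11),
$$
\sqrt n(\hat\theta-\theta_0)=-J^{-1}\frac1{\sqrt n}\sum_i\varphi_i+o_p(1),
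$$
$$
\sqrt n\{\theta(P^*)-\hat\theta\}=-J^{-1}\sqrt n\Big(\frac1m\sum_{i\in A}\varphi_i-\frac1n\sum_i\varphi_i\Big)+o_p(1).
$$

The first limit follows from the central limit theorem. Given the data, the second leading term is a centered mean under sampling without replacement. Because $m=n/2$, its covariance converges almost surely to $\Sigma_\lambda$. Square integrability gives $\max_i\|\varphi_i\|=o(\sqrt n)$ almost surely, so the finite-population central limit theorem (Hájek, 1960) applies. By Markov's inequality, the remainder is also negligible conditionally, in probability. The coverage statement follows from convergence of the posterior quantiles and symmetry of the normal limit. ∎

**Proof of Proposition 4.4.** Let $y_0=0$ and $t_0=0$. For $k\ge1$, let $y_k=(\cos(1/k),\sin(1/k))$. Choose $t_k\in(1/2,1)$ close enough to one that the caps
$$
C_k=\{s:\|s\|<1,\ s^\top y_k>t_k\}
$$
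are pairwise disjoint. Let $C_0$ be the disc of radius $1/2$ centered at the origin.

Put $p_0=1/2$, and take $p_k\propto1/\{k\log^2(k+1)\}$ for $k\ge1$, with sum $1/2$. Let $\mu$ give mass $p_k$ uniformly to $C_k$, and set $Y=y_k$ when $S\in C_k$. Then $Y=T_0(S)$, where $T_0$ is the gradient of the convex function $\sup_k(s^\top y_k-t_k)$.

Minimizing the assignment cost is equivalent to maximizing the total utility, where source $s$ receives utility $s^\top y_k-t_k$ from target $y_k$. Suppose that $Y_n=0$, an event of probability $1/2$. Each $S_i$ strictly prefers its own label to every other value. Almost every query in $C_0$, or in a cap containing no calibration point, strictly prefers $0$ to all the other available values.

For such a query, the assignment $S_i\mapsto Y_i$, $s\mapsto Y_n$ gives every source its first choice. Hence $\hat T(s)=0$. At most $n-1$ caps contain calibration points, and $p_k$ is decreasing. Since $f$ vanishes at $y_0$ and equals one at every other $y_k$,
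$$
\nu f-\hat Pf\ge\sum_{k\ge n}p_k\ge\frac c{\log n}. \qquad\blacksquare
$$
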